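# Excess Risk of Federated Learning on Non-IID Data: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Li, Liu and Wang bounded the *excess risk* of federated learning on non-IID data in terms of discrepancy distances and empirical feature norms. Their proof passes through two auxiliary learners and imports a Rademacher generalization bound and a vector contraction inequality. In this paper, we prove their theorem directly. We replace the training samples one at a time by Gaussian linear functions, and control each replacement with one elementary identity. The only concentration result needed is Hoeffding's lemma for a single bounded variable. The argument allows unbounded features, improves the constants, and shows that one of the three terms in the original bound suffices.

**Keywords:** Federated Learning · Non-IID · Excess Risk Bound.

## 1 Introduction

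In federated learning (FL), several clients train one model while keeping their own data. The clients usually sample from different distributions, and their weights in the target population are unknown. A basic question is how far the learned model falls behind the best model for that population. Wei et al. [12, Theorem 4] answer it with a high-probability *excess risk* bound for multi-class predictors.

Their proof splits the excess risk into agnostic, federated and approximation errors, and then splits the first two again. The pieces are estimated with Rademacher generalization bounds, including the weighted bound of Mohri et al. [10], and with a vector contraction inequality [2, 7]. Later papers by the same authors [5, 13] pursue faster rates, the latter through local Rademacher complexity.

The shortest earlier route we know can be assembled from work on multiple sources. Mansour et al. [6] bound the excess risk by a discrepancy plus a uniform deviation. Konstantinov and Lampert [4] bound such deviations by an empirical Rademacher complexity, and Maurer [7] bounds that complexity by feature norms. This route avoids the auxiliary learners, but it still needs three separate tools. The first is symmetrization with a ghost sample. The second is McDiarmid's inequality [8], applied to both the deviation and the complexity. The third is vector contraction. Each of the last two has its own induction over the samples.

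In this paper, we show that one induction does the work of all three tools. Our contributions are the following:

- We prove the theorem of [12] from first principles, without Rademacher complexity, a ghost sample, auxiliary learners or a union bound.
- The same proof gives an explicit and sharper bound, which also implies the three intermediate theorems of [12].

## 2 Preliminaries and Notations

Client $k\in\{1,\dots,K\}$ holds $n_k\ge1$ samples $(x_i^k,y_i^k)$ with distribution $\rho_k$, and all $n=\sum_k n_k$ samples are independent. For a fixed probability vector $\mathbf q$, write $\rho_{\mathbf q}=\sum_k q_k\rho_k$. The true weights $\mathbf p$ give the target $\rho=\rho_{\mathbf p}$, and the estimated weights $\widehat{\mathbf p}$ give $\widetilde\rho=\rho_{\widehat{\mathbf p}}$.

The hypothesis space is $\mathcal H=\{f_W=W^T\phi(\cdot):W\in\mathcal W\}$, where $\phi:\mathcal X\to\mathbb R^D$ and $\mathcal W\subseteq\mathbb R^{D\times C}$. As in [12], the loss is bounded and Lipschitz in the prediction, and the trace norm is bounded:

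$$
0\le\ell\le M,\qquad |\ell(v,y)-\ell(v',y)|\le\lambda\|v-v'\|_2,\qquad \sup_{W\in\mathcal W}\|W\|_*\le B. \tag{1}
$$

We use only the consequence $\|W\|_F\le B$ of the last condition. The map $\phi$ is fixed, as in the proofs of [12] (see Remark 3), and it may be unbounded. Let $\|\phi(X^k)\|_F^2=\sum_{i=1}^{n_k}\|\phi(x_i^k)\|_2^2$, and define $\|\phi(X)\|_F$ likewise for a centralized sample of size $n$.

The expected loss and the discrepancy distance are

$$
\mathcal E_Q(f)=\mathbb E_{(x,y)\sim Q}\,\ell(f(x),y),\qquad \mathrm{disc}_L(Q,Q')=\sup_{f\in\mathcal H}|\mathcal E_Q(f)-\mathcal E_{Q'}(f)|.
$$

Let $f^*=f_{W^*}$ minimize $\mathcal E_\rho$ over $\mathcal H$, and let $\widehat f_{\mathbf q}$ minimize

$$
\widehat{\mathcal E}_{\mathbf q}(f)=\sum_{k=1}^K\frac{q_k}{n_k}\sum_{i=1}^{n_k}\ell(f(x_i^k),y_i^k).
$$

The two federated learners of [12] are $\widetilde f_{fl}=\widehat f_{\widehat{\mathbf p}}$ and $\widehat f_{fl}=\widehat f_{\mathbf p}$. That paper defines the excess risk for the first and prints its Theorem 4 with the second, so we treat both. With $\bar{\mathbf n}=(n_1,\dots,n_K)/n$, put

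$$
\mathcal S(\mathbf q\|\bar{\mathbf n})=\chi^2(\mathbf q\|\bar{\mathbf n})+1=n\sum_k q_k^2/n_k .
$$

We use **Hoeffding's lemma** [3]: if $Y$ has mean zero and lies in an interval of length $b$, then $\mathbb Ee^{tY}\le e^{t^2b^2/8}$ for all real $t$. Indeed, $\log\mathbb Ee^{tY}$ and its derivative vanish at $0$. Its second derivative is the variance of a distribution on that interval, and so is at most $b^2/4$.

For a function $h$ on $\mathcal W$, we abbreviate $\sup_{W\in\mathcal W}h(W)$ to $\sup h$. The functions we maximize are continuous in $W$, so their suprema can be taken over a countable dense set and are measurable.

## 3 Generalization Analysis

Fix $\mathbf q$. List all samples as $z_i=(x_i,y_i)$, $i=1,\dots,n$, and set $a_i=q_k/n_k$ when $z_i$ belongs to client $k$. Let $\xi_1,\dots,\xi_n\sim\mathcal N(0,\frac\pi2I_C)$ be independent of each other and of the data. This variance gives $\mathbb E|\langle\xi_i,v\rangle|=\|v\|_2$ for all $v\in\mathbb R^C$. To each sample we attach its weighted loss, its deviation and a linear function:

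$$
g_i(W)=a_i\ell(f_W(x_i),y_i),\qquad d_i(W)=\mathbb Eg_i(W)-g_i(W),\qquad u_i(W)=\lambda a_i\langle\xi_i,f_W(x_i)\rangle .
$$

Then $\sum_i d_i(W)=\mathcal E_{\rho_{\mathbf q}}(f_W)-\widehat{\mathcal E}_{\mathbf q}(f_W)$. Define

$$
\Phi=\sup\sum_i d_i-\sum_i d_i(W^*),\qquad \Gamma=\mathbb E_\xi\sup\sum_i2u_i .
$$

Since $\widehat{\mathcal E}_{\mathbf q}(\widehat f_{\mathbf q})\le\widehat{\mathcal E}_{\mathbf q}(f^*)$, we have $\mathcal E_{\rho_{\mathbf q}}(\widehat f_{\mathbf q})-\mathcal E_{\rho_{\mathbf q}}(f^*)\le\Phi$. Passing from $\rho_{\mathbf q}$ to $\rho$ gives

$$
\mathcal E_\rho(\widehat f_{\mathbf q})-\mathcal E_\rho(f^*)\le2\,\mathrm{disc}_L(\rho_{\mathbf q},\rho)+\underbrace{\Gamma}_{\text{linear error}}+\underbrace{\Phi-\Gamma}_{\text{replacement error}}. \tag{2}
$$

### 3.1 Bounds of Two Error Terms

**Theorem 1 (Linear Error Bound).** *Under (1), every sample satisfies*

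$$
\Gamma\le\lambda B\Big(2\pi C\sum_i a_i^2\|\phi(x_i)\|_2^2\Big)^{1/2}.
$$

*Proof.* Let $A=\sum_i a_i\phi(x_i)\xi_i^T$. By the Cauchy–Schwarz inequality, $\sum_i2u_i(W)=2\lambda\,\mathrm{Tr}(W^TA)\le2\lambda B\|A\|_F$. The $\xi_i$ are independent and centered, so

$$
(\mathbb E_\xi\|A\|_F)^2\le\mathbb E_\xi\|A\|_F^2=\frac\pi2\,C\sum_i a_i^2\|\phi(x_i)\|_2^2. \qquad\square
$$

**Theorem 2 (Replacement Error Bound).** *Under (1), for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Phi-\Gamma\le3M\Big(\tfrac12\log(1/\delta)\sum_i a_i^2\Big)^{1/2}.
$$

*Proof.* **One sample.** For bounded functions $h,g$ on $\mathcal W$, consider

$$
\begin{aligned}
T(h,g)&:=\tfrac12\sup(h+2g)+\tfrac12\sup(h-2g)\\
&=\sup_{W,W'}\Big[\frac{h(W)+h(W')}2+|g(W)-g(W')|\Big].
\end{aligned} \tag{3}
$$

Without the absolute value, the equality is immediate. Inserting it changes nothing, because $W$ and $W'$ can be exchanged. For any fixed bounded $h$ and any $j$, we obtain three facts.

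(a) $\mathbb E_{z_j}\sup(h+d_j)\le\mathbb E_{z_j}T(h,g_j)$. To see this, write $h+d_j=\frac12(h+2\mathbb Eg_j)+\frac12(h-2g_j)$ and use $\sup(h+2\mathbb Eg_j)\le\mathbb E_{z_j}\sup(h+2g_j)$.

(b) $T(h,g_j)\le\mathbb E_{\xi_j}\sup(h+2u_j)$ for every $z_j$. Indeed, the Lipschitz condition gives $|g_j(W)-g_j(W')|\le\mathbb E_{\xi_j}|u_j(W)-u_j(W')|$. Hence $T(h,g_j)\le\mathbb E_{\xi_j}T(h,u_j)$ by the second line of (3). The right side equals $\mathbb E_{\xi_j}\sup(h+2u_j)$, since $\xi_j$ and $-\xi_j$ have the same law.

(c) $\sup h\le T(h,g_j)\le\sup h+a_jM$. This follows from the second line of (3) and $0\le g_j\le a_jM$.

**Induction.** Let $\mathbb E_j$ integrate over $z_{j+1},\dots,z_n$ and all the $\xi_i$, with $z_1,\dots,z_j$ held fixed. Put

$$
Z_j=\mathbb E_j\Big[\Phi-\sup\Big(\sum_{i\le j}2u_i+\sum_{i>j}d_i\Big)\Big].
$$

This is finite even for unbounded $\phi$, because the $d_i$ are bounded and the $u_i$ that occur involve only samples held fixed. We have $Z_0=-\sum_i\mathbb Ed_i(W^*)=0$ and $Z_n=\Phi-\Gamma$.

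The function $h_j=\sum_{i<j}2u_i+\sum_{i>j}d_i$ involves neither $z_j$ nor $\xi_j$, so (a)–(c) apply to it with the other variables fixed. Let $F_j=\Phi-T(h_j,g_j)$. Fact (a) gives $Z_{j-1}\ge\mathbb E_{j-1}F_j$, and fact (b) gives $Z_j\le\mathbb E_jF_j$. Therefore

$$
Z_j-Z_{j-1}\le\mathbb E_jF_j-\mathbb E_{j-1}F_j. \tag{4}
$$

Changing $z_j$ moves each of the two terms of $\Phi$ by at most $a_jM$. By (c), it also moves $T(h_j,g_j)$ by at most $a_jM$. Thus, given $z_1,\dots,z_{j-1}$, the right side of (4) has mean zero and lies in an interval of length $3a_jM$. For $t>0$, Hoeffding's lemma yields

$$
\mathbb E_{j-1}e^{tZ_j}\le e^{tZ_{j-1}}\,e^{9t^2M^2a_j^2/8}.
$$

By induction, $\mathbb Ee^{tZ_n}\le e^{t^2s/8}$, where $s=9M^2\sum_i a_i^2$. For $r>0$, Markov's inequality with $t=4r/s$ gives $\Pr(Z_n>r)\le e^{-2r^2/s}$. Take $r=\sqrt{s\log(1/\delta)/2}$. $\square$

The distributions of the samples never had to agree. Only their independence was used.

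*Remark 1 (Proof Novelty and Credit).* The reduction to a discrepancy and a deviation in (2) is a one-sided form of the one in [6]. Identity (3) comes from the contraction proofs of Meir and Zhang [9] and Maurer [7]. Fact (b), with its Gaussian constant, and the computation in Theorem 1 also follow [7]. The exponential iteration is the usual martingale method [3, 8], and concentrating a deviation together with its data-dependent penalty appears in [1]. Averaging over unrevealed samples, as $Z_j$ does, resembles the random playout of [11].

What we add is the observation that the single quantity $T$ serves for symmetrization (a), contraction (b) and bounded differences (c) within the same step. The induction can therefore go straight from the losses to the linear functions, with high probability and at the observed features. No intermediate complexity measure has to be defined, concentrated and then contracted.

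### 3.2 Excess Risk Bound

The second half of the next theorem contains Theorem 4 of [12].

**Theorem 3 (Excess Risk Bound).** *Under (1), for any fixed $\mathbf q$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
\mathcal E_\rho(\widehat f_{\mathbf q})-\mathcal E_\rho(f^*)\le{}&2\,\mathrm{disc}_L(\rho_{\mathbf q},\rho)+\lambda B\sqrt{2\pi C\sum_{k=1}^K\frac{q_k^2}{n_k^2}\|\phi(X^k)\|_F^2}\\
&+3M\sqrt{\frac{\mathcal S(\mathbf q\|\bar{\mathbf n})\log(1/\delta)}{2n}}.
\end{aligned} \tag{5}
$$

*In particular, each of $\widetilde f_{fl}$ and $\widehat f_{fl}$ has excess risk $\mathcal O(G_1+G_2+G_3)$ with probability at least $1-\delta$, where*

$$
\begin{aligned}
G_1&=\mathrm{disc}_L(\widetilde\rho,\rho)+\sum_{k=1}^K\frac{\widehat p_kB\sqrt C}{n_k}\|\phi(X^k)\|_F+\sqrt{\frac{\mathcal S(\widehat{\mathbf p}\|\bar{\mathbf n})}n},\\
G_2&=\frac{B\sqrt C}n\|\phi(X)\|_F+\sqrt{\frac1n},\\
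G_3&=\sum_{k=1}^Kp_k\Big[\mathrm{disc}_L(\rho_k,\rho)+\frac{B\sqrt C}{n_k}\|\phi(X^k)\|_F+\sqrt{\frac1{n_k}}\Big].
\end{aligned}
$$

*The implied constant can be taken to be $c=\max\{2,\ \sqrt{2\pi}\,\lambda,\ 3M\sqrt{\log(1/\delta)/2}\}$.*

*Proof.* Insert Theorems 1 and 2 into (2) and group the samples by client. Since $\sum_i a_i^2=\sum_k q_k^2/n_k=\mathcal S(\mathbf q\|\bar{\mathbf n})/n$, this gives (5).

Now use $(\sum_k b_k^2)^{1/2}\le\sum_k b_k$ for $b_k\ge0$. For $\mathbf q=\widehat{\mathbf p}$, the right side of (5) is at most $cG_1$. For $\mathbf q=\mathbf p$, the discrepancy vanishes and $(\sum_k p_k^2/n_k)^{1/2}\le\sum_k p_k/\sqrt{n_k}$, so it is at most $cG_3$. All three $G_i$ are nonnegative. $\square$

For example, suppose $\|\phi\|_2\le\kappa$ and $\widehat{\mathbf p}=\mathbf p=\bar{\mathbf n}$. Then (5) is $\mathcal O((\kappa B\sqrt C+1)/\sqrt n)$, however different the clients are. For clients of equal size, the bound of [12] is larger by a factor of order $\sqrt K$, even when all local discrepancies vanish. A similar independence of $K$ is known for classes of finite VC dimension [6, Proposition 1].

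*Remark 2 (Strength).* Theorems 1–3 of [12] also follow, with their stated constants. Let $\widehat f_{cl}$ be the empirical minimizer on $n$ i.i.d. samples from $\rho$. The three errors bounded there are

$$
\mathcal E_\rho(\widetilde f_{fl})-\mathcal E_\rho(\widehat f_{fl}),\qquad \mathcal E_\rho(\widehat f_{fl})-\mathcal E_\rho(\widehat f_{cl}),\qquad \mathcal E_\rho(\widehat f_{cl})-\mathcal E_\rho(f^*).
$$

Since $f^*$ is optimal, each is at most the excess risk of its first learner. Apply (5) with $\mathbf q=\widehat{\mathbf p}$, with $\mathbf q=\mathbf p$, and with $K=1$, respectively, and bound the square roots as above. Our coefficients $\sqrt{2\pi}$ and $3$ do not exceed the corresponding coefficients in [12], which are $4\sqrt2$ and either $6$ or $3$.

*Remark 3 (Feature Mapping).* The algorithm of [12] trains $\phi$, whereas its analysis holds $\phi$ fixed. The theorem cannot hold for an unrestricted trained map. Take $K=C=D=1$, $W=1$, $x$ uniform on $[0,1]$, $y=0$ and $\ell(v,y)=\min\{|v-y|,1\}$, and let $\phi$ range over all measurable $\{0,1\}$-valued functions. The map that vanishes exactly on the sample is an empirical minimizer with excess risk $1$, while $G_1+G_2+G_3=\mathcal O(n^{-1/2})$.

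## 4 Conclusion

We have proved the *excess risk* bound of Wei et al. with one identity, one induction and Hoeffding's lemma. The proof keeps the empirical feature norms and the $\sqrt{\log(1/\delta)}$ dependence on the confidence level. It also shows that the only discrepancy needed in the bound is the one between the training mixture and the target mixture.
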